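# Tight FPT Approximation for All Sublinear Thiele Rules under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A Thiele rule elects $k$ candidates so as to maximize the sum, over the voters, of a function $\varphi$ of the number of approved winners. Tight approximation ratios are known when $\varphi$ is concave. We remove the concavity assumption. To every nondecreasing $\varphi$ of at most linear growth we attach a constant $\gamma$, a correlation gap of shifted Poisson variables, and we give a $(\gamma-\epsilon)$-approximation algorithm that is fixed-parameter tractable (FPT) in $k$. For sublinear $\varphi$, we prove that no FPT algorithm achieves $\gamma+\epsilon$ assuming ETH. Assuming Gap-ETH, even time $f(k)N^{o(k)}$ does not suffice on elections of size $N$. For the remaining functions of at most linear growth, the bounds under ETH match within a factor $e/(e-1)$. These results extend to monotone utilities that depend on any fixed number of counts. When the marginal utilities are bounded and unimodal, we achieve $\gamma-\epsilon$ in polynomial time, and this is optimal under ETH. The lower bounds come from a new Label Cover construction based on symmetric polynomials.

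## 1 Introduction

This paper asks how well a committee can be approximated when the voters' utilities need not have diminishing returns. Dudycz, Manurangsi, Marcinkowski and Sornat [2020] found the optimal ratio for Proportional Approval Voting and related rules, and asked for a simple tight characterization covering all weight sequences. Barman, Fawzi and Fermé [2021] gave one for non-increasing weights. Both results rest on concavity, in the algorithm as well as in the reduction. We show that in FPT time there is a characterization for all sublinear rules, concave or not.

**Thiele rules.** Fix a sequence $\mathbf w=(w_1,w_2,\dots)$ of non-negative weights, and let $\varphi(j)=w_1+\dots+w_j$. Under the $\mathbf w$-THIELE rule, a voter who approves $j$ winners has utility $\varphi(j)$, and a committee of size $k$ with maximum total utility is sought. We do not require $\mathbf w$ to be non-increasing. For instance, a second representative may be worth more than the first if a motion needs a seconder. The objective is then no longer submodular.

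More generally, a voter may distinguish $r$ classes of candidates, and have utility $u(z_1,\dots,z_r)$ when $z_j$ winners lie in her $j$-th class. Thiele rules are the case $r=1$.

**Related works.** For $\mathbf w=(1,0,0,\dots)$, the optimal polynomial-time ratio is $1-1/e$ [Feige, 1998]. Under Gap-ETH, it cannot be beaten in FPT time [Cohen-Addad *et al.*, 2019], or even in time $f(k)N^{o(k)}$ [Manurangsi, 2020]. Bafna *et al.* [2025] obtained a nearly matching time bound under ETH.

Dudycz *et al.* [2020] determined the ratio for geometrically dominant weights tending to zero. Barman *et al.* [2021] achieved the *Poisson concavity ratio* $\inf_x \mathbb E[\varphi(\mathrm{Poi}(x))]/\varphi(x)$ for all concave $\varphi$, and proved it optimal when $\varphi(j)=o(j)$. Husić *et al.* [2023] identified this ratio with a correlation gap in the sense of Agrawal *et al.* [2012].

Less is known without concavity. Skowron *et al.* [2016] related the $\ell$-median rule to Densest $k$-Subgraph, which has no constant-factor FPT approximation under Gap-ETH [Chalermsook *et al.*, 2017]. They also approximated Hurwicz rules within a constant factor. We know of no earlier tight positive ratio for a non-concave Thiele rule.

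**Our contribution.** By a *utility function* we mean a nondecreasing $u:\mathbb N^r\to\mathbb Q_{\ge0}$ of at most linear growth, where $r$ is fixed. We call $u$ *tame* if it is the sum of a nondecreasing sublinear function and a non-negative linear function. Every sublinear utility function is tame, and so is every concave $\varphi$. The constant $\gamma(u)$ is defined in (1), and $N$ denotes the number of voters plus the number of candidates.

**Theorem 1.** *Let $u$ be a utility function and let $\epsilon>0$ be a constant.*

*(a) A $(\gamma(u)-\epsilon)$-approximate committee can be found deterministically in time $k^{O(k)}N^{O(1)}$.*

*(b) Let $u$ be tame. Assuming ETH, there is a constant $C_0$ such that no algorithm achieves ratio $\gamma(u)+\epsilon$ in time $f(k)N^{k/\log^{C_0}k}$. Assuming Gap-ETH, none does so in time $f(k)N^{o(k)}$.*

*(c) If $u$ is not tame, the ETH statement of (b) holds for the ratio $\frac{e}{e-1}\gamma(u)+\epsilon$.*

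In particular, under ETH, a constant-factor FPT approximation exists exactly when $\gamma(u)>0$.

We call $\mathbf w$ *unimodal* if it is non-decreasing up to some index, possibly infinite, and non-increasing afterwards. This covers concave, convex and S-shaped $\varphi$. For such rules, polynomial time is enough.

**Theorem 2.** *Let $\mathbf w$ be bounded and unimodal, and let $\epsilon>0$ be a constant. The $\mathbf w$-THIELE rule has a deterministic polynomial-time $(\gamma(\varphi)-\epsilon)$-approximation algorithm. Assuming ETH, no FPT algorithm achieves $\gamma(\varphi)+\epsilon$. If $w_i\ge w_1$ for all $i$, then electing the $k$ most approved candidates achieves $\gamma(\varphi)$.*

| Sequence $\mathbf w$ | Ratio $\gamma$ | Time |
|---|---|---|
| $w_i=1/i$ [Dudycz *et al.*, 2020] | $0.7965\ldots$ | polynomial |
| non-increasing [Barman *et al.*, 2021] | Poisson concavity ratio | polynomial |
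| non-decreasing and bounded | $w_1/\sup_i w_i$ | polynomial |
| $(1,p,0,0,\dots)$ with $p\ge1$ | $\min\left\{\frac2{1+p},\,1-\frac3{e^2}+\frac{2}{e^2(1+p)}\right\}$ | polynomial |
| $(1,0,1,0,0,\dots)$ | $2-\frac7{2e}=0.7124\ldots$ | FPT |

*Table 1: Examples of ratios, achieved up to any $\epsilon>0$. Under ETH, none can be improved in FPT time. The first two rows recover known ratios.*

The main difficulty is the lower bound. In Feige's reduction, a committee can cluster its approvals, either by choosing labels with equal projections or by concentrating on part of the instance. Concavity makes clustering unprofitable, but without concavity it has to be prevented. We construct Label Cover instances in which, in the no-case, every small set of labels projects almost injectively (Theorem 9). The alphabets are small enough to preserve the optimal exponent in Theorem 1(b).

**Applications.** Non-concave rules have axiomatic support: among strictly monotone Thiele rules, the convex ones are exactly those that are fractionally Pareto-optimal [Becker *et al.*, 2026]. Several classes can express graded ballots, or complementary roles on a committee.

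Our theorems also hold for OWA-Winner [Skowron *et al.*, 2016] with a fixed sequence $\mathbf w$ and arbitrary non-negative utilities. A voter's value there is $\int_0^\infty\varphi(\text{number of winners of utility above }\theta)\,d\theta$. This is a weighted sum over at most $N$ approval ballots, and our algorithms allow weighted voters.

**Organisation of the paper.** Section 2 defines $\gamma$. Section 3 gives the algorithms, and Section 4 proves the lower bounds. Section 5 lists the cases that remain open.

## 2 Preliminaries

Let $\mathbb N=\{0,1,\dots\}$, and let $|z|$ be the sum of the coordinates of $z$. A utility function satisfies $u(z)=O(1+|z|)$, and *sublinear* means $o(|z|)$. We assume that $u$ is not identically zero and that $u(z)$ is computable in time polynomial in $|z|$.

An election has a set $V$ of voters, a set $C$ of candidates, and pairwise disjoint classes $A_{v,1},\dots,A_{v,r}\subseteq C$ for every voter $v$. For $W\subseteq C$, let
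$$z_v(W)=\big(|A_{v,j}\cap W|\big)_{j\le r},\qquad \mathrm{scr}(W)=\sum_{v\in V}u(z_v(W)).$$
We maximize $\mathrm{scr}(W)$ subject to $|W|=k$. By monotonicity, it suffices to find $W$ with $|W|\le k$.

For $x\in\mathbb R^r_{\ge0}$, let $\mathrm{Poi}(x)$ have independent Poisson coordinates with means $x_j$. For $s\in\mathbb N^r$, let $\hat u_s(x)$ be the supremum of $\mathbb E_{z\sim\mu}[u(s+z)]$ over finitely supported distributions $\mu$ on $\mathbb N^r$ with mean $x$. Define
$$\gamma(u):=\inf_{s\in\mathbb N^r,\ x\in\mathbb R^r_{\ge0}}\ \frac{\mathbb E[u(s+\mathrm{Poi}(x))]}{\hat u_s(x)},\tag{1}$$
omitting pairs with a zero denominator. Taking $x=0$ shows that $\gamma(u)\le1$. The ratio concerns a voter who already holds $s$ seats and receives $x$ more on average. It compares a Poisson number of additional seats with the best lottery of the same mean.

For concave $\varphi$, Jensen's inequality shows that $s=0$ is the worst shift, so (1) is the Poisson concavity ratio. In general, the shift matters. For $\mathbf w=(1,0,2,1,\dots,1,0,0,\dots)$ with last nonzero entry $w_{100}$, every ratio with $s=0$ exceeds $0.81$, whereas $s=1$ and $x=0.6$ give less than $0.8$.

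**Observation 3.** *For $\lambda\in[0,1]$, we have $\hat u_s(\lambda x)\ge\lambda\hat u_s(x)$. If $z_j=0$ whenever $x_j=0$, then*
$$u(s+z)\le\Big(1+\sum_{j:\,x_j>0}z_j/x_j\Big)\hat u_s(x).$$

*Proof.* The function $\hat u_s$ is finite, concave and non-negative on the orthant. This gives the first claim and shows that $\hat u_s$ is nondecreasing. If $\Lambda$ is the factor in parentheses, then $z\le\Lambda x$. Hence $u(s+z)\le\hat u_s(\Lambda x)\le\Lambda\hat u_s(x)$. ∎

ETH asserts that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$. Gap-ETH asserts the same for distinguishing satisfiable formulas with $O(n)$ clauses from those in which every assignment violates a fixed fraction of the clauses. Throughout, $f$ is an arbitrary computable function, and $g(k)$ stands for some computable function of $k$ that may change between occurrences.

## 3 Approximation Algorithm

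We write $\gamma=\gamma(u)$ and assume that $1/\epsilon\ge2$ is an integer. It suffices to obtain ratio $\gamma-O(\epsilon)$. Steps 1 and 2 prove Theorem 1(a), and Steps 3 and 4 prove the algorithmic part of Theorem 2.

Let $S$ be a set of candidates already elected, let $U\supseteq S$ be a set of unavailable candidates, and let $k'=k-|S|$. The following linear program $\mathrm{LP}(S,U)$ has polynomial size.
$$\begin{aligned}\text{maximize}\quad&\textstyle\sum_v\mathbb E_{z\sim\mu_v}[u(z_v(S)+z)]\\ \text{subject to}\quad&y\in[0,1]^C,\quad \textstyle\sum_cy_c\le k',\quad y_c=0\text{ for }c\in U,\\ &\mu_v\text{ is a distribution on }\{z\in\mathbb N^r:|z|\le k'\}\\&\text{with mean }x_v:=\big(\textstyle\sum_{c\in A_{v,j}}y_c\big)_{j\le r}.\end{aligned}$$
Its value is at least $\mathrm{scr}(W)$ for every committee $W$ with $W\cap U=S$.

### Step 1: Getting Rid of Large Coordinates

Put $\eta=\epsilon/k$. We run the following procedure on $S=\emptyset$ and output the best committee that it records.

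If $k'\le\epsilon^{-3}$, record every completion of $S$ and return. Otherwise, set $U=S$ and repeat $1/\eta$ times: solve $\mathrm{LP}(S,U)$, and add every $c$ with $y_c>\eta$ to $U$. Average the $1/\eta$ solutions, round the average as in Step 2, and record the result. Finally, recurse on $S\cup\{c\}$ for every $c\in U\setminus S$.

A coordinate exceeds $\eta$ in at most one round. The average is therefore a solution of $\mathrm{LP}(S,S)$ with all $y_c\le2\eta$. Each round adds at most $k/\eta$ candidates to $U$, so the recursion has at most $k^3/\epsilon^2$ branches per call and depth at most $k$.

Let $W^*$ be an optimal committee, and consider a call whose set $S\subseteq W^*$ is as large as possible. If this call enumerates completions, it finds $W^*$. Otherwise, $W^*\cap U=S$ holds throughout the call, by the choice of $S$. All its LP solutions, and hence their average, have value at least $\mathrm{scr}(W^*)$.

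### Step 2: Poisson Rounding

**Lemma 4.** *Let $k'\ge\epsilon^{-3}$. Given a solution of $\mathrm{LP}(S,S)$ with all $y_c\le2\eta$, we can find in polynomial time a committee whose score is at least $\gamma-(4r+5)\epsilon$ times the value of the solution.*

*Proof.* Let $p_c=(1-\epsilon)y_c$, and draw independent $\xi_c\sim\mathrm{Poi}(p_c)$. Call a vector *good* if it is the indicator vector of a set of size at most $k'$. For every $c$, Chebyshev's inequality gives
$$\mathbb P[\xi+e_c\text{ is not good}]\le\mathbb P[|\xi|\ge k']+p_c+\tfrac12\sum_{c'}p_{c'}^2\le\frac1{\epsilon^2k'}+2\eta+\eta k\le4\epsilon.$$
Consequently, $\xi$ itself is not good with probability at most $4\epsilon$.

Fix a voter $v$, and let $s=z_v(S)$, $x=x_v$ and $Z_j=\sum_{c\in A_{v,j}}\xi_c$. Then $Z\sim\mathrm{Poi}((1-\epsilon)x)$. By (1) and Observation 3,
$$\mathbb E[u(s+Z)]\ge\gamma(1-\epsilon)\hat u_s(x).$$
The Poisson identity $\mathbb E[\xi_cF(\xi)]=p_c\mathbb E[F(\xi+e_c)]$ gives $\mathbb E[Z_j\cdot\mathbf 1[\xi\text{ not good}]]\le4\epsilon x_j$. By Observation 3, the outcomes that are not good contribute at most $4(r+1)\epsilon\,\hat u_s(x)$ to the expectation above. Moreover, $\hat u_s(x)$ is at least the contribution of $v$ to the LP.

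It follows that, conditioned on $\xi$ being good, the set $T$ indicated by $\xi$ makes $\mathbb E[\mathrm{scr}(S\cup T)]$ as large as claimed. Under this conditioning, each set $T$ of size at most $k'$ has probability proportional to $\prod_{c\in T}p_c$. After fixing the membership of some candidates, we can compute the expected utility of $v$ by dynamic programming over the states $(|T|,z_v(T))$. The method of conditional expectations now finds $T$. ∎

This proves Theorem 1(a).

### Step 3: Comparing Bernoulli Sums and Shifted Poisson

From now on, $\mathbf w$ is bounded and unimodal. Let $\beta=\sup_{j\ge1}\varphi(j)/j$. In (1), take $s=0$, a distribution supported on $\{0,j\}$, and $x\to0$. Since $\mathbb E[\varphi(\mathrm{Poi}(x))]=w_1x+O(x^2)$, we get $\gamma\le w_1/\beta$.

Suppose first that $w_i\ge w_1$ for all $i$. Then $w_1j\le\varphi(j)\le\beta j$. Hence $\gamma=w_1/\beta$, and the $k$ most approved candidates achieve this ratio.

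Suppose now that $w_i<w_1$ for some $i$. Then $\mathbf w$ converges to its infimum, so $\varphi$ is tame. Let $J$ be the first index with $w_{J+1}<\varphi(J)/J$. The averages $\varphi(j)/j$ are non-decreasing up to $J$, and $w_{J+1}\ge w_{J+2}\ge\cdots$ by unimodality. Thus $\beta=\varphi(J)/J$. The function $\hat\varphi:=\hat\varphi_0$ equals $\beta x$ on $[0,J]$, and it interpolates $\varphi$ linearly on $[J,\infty)$. Let
$$\gamma'=\min\left\{\frac{w_1}\beta,\ \inf_{s\in\mathbb N,\ x\ge\max(s,J)}\frac{\mathbb E[\varphi(s+\mathrm{Poi}(x-s))]}{\hat\varphi(x)}\right\}.\tag2$$
In the range of this infimum, $\hat\varphi_s(x-s)=\hat\varphi(x)$. Therefore $\gamma'\ge\gamma$.

**Lemma 5.** *Let $X$ be a sum of a constant in $\mathbb N$, a Poisson variable and finitely many Bernoulli variables, all independent. Then $\mathbb E[\varphi(X)]\ge\gamma'\hat\varphi(\mathbb E[X])$.*

*Proof.* We first simplify $X$ by exchange steps, in the spirit of Hoeffding [1956]. Let $\kappa(i)=w_{i+2}-w_{i+1}$ be the second difference of $\varphi$. For any sum $Y$ of the same kind as $X$, we claim that
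$$\mathbb E[\kappa(Y)]<0\quad\Longrightarrow\quad\mathbb E[\kappa(Y+j)]\le0\text{ for all }j\in\mathbb N.\tag3$$
Let $i_0$ be the least point of the support of $Y$ with $\kappa(i_0)<0$. By unimodality, $\kappa(i)\le0$ for all $i\ge i_0$. The law of $Y$ is log-concave, so $\rho(i)=\mathbb P[Y=i-j]/\mathbb P[Y=i]$ is nondecreasing on its support. Hence $\mathbb E[\kappa(Y+j)]\le\mathbb E[\kappa(Y)\rho(Y)]\le\rho(i_0)\mathbb E[\kappa(Y)]\le0$, which proves (3).

Absorb all deterministic summands of $X$ into the constant. If a Bernoulli variable remains, write $X=Y+\mathrm{Ber}(p)$. The following steps preserve $\mathbb E[X]$ and do not increase $\mathbb E[\varphi(X)]$.

If $\mathbb E[\kappa(Y)]<0$, then $j\mapsto\mathbb E[\varphi(Y+j)]$ is concave by (3). We replace $\mathrm{Ber}(p)$ by $\mathrm{Poi}(p)$.

Otherwise, $\mathbb E[\kappa(Y')]\ge0$ for every $Y'$ obtained from $Y$ by deleting a Bernoulli variable or lowering the Poisson mean. This follows from (3), because the removed part is zero with positive probability. There are two cases.

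- If $Y=Y'+\mathrm{Ber}(p')$, then for fixed $p+p'$, the value $\mathbb E[\varphi(X)]$ is a constant plus $pp'\,\mathbb E[\kappa(Y')]$. We move $p$ and $p'$ apart until one is integral.
- If $Y=s+\mathrm{Poi}(\lambda)$, we transfer mass $\theta$ from $\lambda$ to $p$. The derivative of $\mathbb E[\varphi(X)]$ in $\theta$ is $-(p+\theta)\,\mathbb E[\kappa(s+\mathrm{Poi}(\lambda-\theta))]\le0$. We continue until the Poisson mean is $0$ or the Bernoulli mean is $1$.

After finitely many steps, $X=s+\mathrm{Ber}(p)$ or $X=s+\mathrm{Poi}(\lambda)$.

In the first case, the lemma holds because $\varphi(i)\ge(w_1/\beta)\hat\varphi(i)$ at all integers, and $\hat\varphi$ is linear between consecutive integers. In the second case, it holds by (2) if $s+\lambda\ge J$.

It remains to treat $s+\lambda<J$. The sequence $G(i)=\varphi(i)-\gamma'\beta i$ is non-negative up to $J$ and concave from $J$ on. So the coefficients of
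$$e^\lambda\,\mathbb E[G(s+\mathrm{Poi}(\lambda))]=\sum_{i\ge0}G(s+i)\lambda^i/i!$$
are non-negative before some index $i_1$ and negative from $i_1$ on. If none is negative, we are done. Otherwise, the series divided by $\lambda^{i_1}$ is non-increasing for $\lambda>0$. It is non-negative at $\lambda=J-s$ by (2), and hence for all smaller $\lambda$. ∎

Since $\hat\varphi_s(x)\le\hat\varphi(s+x)$, the lemma also gives $\gamma\ge\gamma'$. Thus (2) is a formula for $\gamma$.

### Step 4: Rounding without Branching

If $k\le\epsilon^{-3}$, we enumerate all committees. Otherwise, we solve $\mathrm{LP}(\emptyset,\emptyset)$ and select each $c$ independently with probability $p_c=(1-\epsilon)y_c$. By Lemma 5, voter $v$ has expected utility at least $\gamma(1-\epsilon)\hat\varphi(x_v)$.

By Chebyshev's inequality, more than $k$ candidates are selected with probability at most $\epsilon$, even conditioned on the selection of any one candidate. By Observation 3, these outcomes contribute at most $2\epsilon\hat\varphi(x_v)$. We condition on selecting at most $k$ candidates and derandomize as in Lemma 4, with weights $p_c/(1-p_c)$. This achieves ratio $\gamma-3\epsilon$ in polynomial time.

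The fourth row of Table 1 follows from (2), where $J=2$ and the infimum is attained at $s=0$, $x=2$. For the fifth row and $s=0$, the numerator in (1) is the concave function $2-e^{-x}(2+x+x^2/2)$. The denominator is piecewise linear with breakpoints $1$ and $3$, and the minimum is at $x=1$. For $s\ge1$, the ratio exceeds $3/4$.

## 4 Hardness of Approximation

We reduce from a constraint satisfaction problem with a constant gap.

**Definition 6.** An instance of *Gap-CSP* has $K$ variables with values in $\{0,1\}^B$ and a set $E$ of constraints, each on two distinct variables. Every variable occurs in at least one and at most $\Delta$ constraints. In a *yes-instance*, all constraints can be satisfied. In a *no-instance*, every assignment violates at least $\epsilon_0|E|$ of them.

**Theorem 7.** *For suitable constants $\Delta$ and $\epsilon_0>0$, the following hold.*

*(i) Assuming Gap-ETH, there are constants $B$ and $\delta>0$ such that Gap-CSP cannot be solved in time $O(2^{\delta K})$.*

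*(ii) [Bafna et al., 2025] Assuming ETH, there is a constant $C_1$ such that Gap-CSP cannot be solved in time $f(K)2^{BK/\log^{C_1}K}$.*

Part (i) is the usual clause–variable reformulation of Gap-ETH. Bafna *et al.*, improving on Guruswami *et al.* [2024], prove (ii) for instances with $O(K)$ constraints. In both parts, bounded degree follows from the standard expander replacement [Papadimitriou and Yannakakis, 1991].

**Definition 8.** A *complete Label Cover* instance of order $t$ has a set $[k]$ of *questions* and a label set $\Sigma_a\subseteq\{0,1\}^\ell$ for each question $a$. For every tuple $b$ of $\tau$ distinct questions, where $2\le\tau\le t$, it has projections $\pi_{b,i}:\Sigma_{b_i}\to\{0,1\}^\ell$ for $i\in[\tau]$.

For a set $W$ of pairs $(a,\sigma)$ with $\sigma\in\Sigma_a$, let $W_a=\{\sigma:(a,\sigma)\in W\}$ be the *list* of $a$. The number of *collisions* of $W$ on $b$ is
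$$\mathrm{col}(W,b)=\sum_i|W_{b_i}|-\Big|\bigcup_i\pi_{b,i}(W_{b_i})\Big|.$$

This counts collisions within a list as well as between lists.

**Theorem 9.** *For all $t\ge2$ and $\zeta>0$, there is a constant $C_2$ with the following property. Let $L\ge2$, $d=\lceil C_2\ln L\rceil$ and $k\ge C_2d^3$. Any Gap-CSP instance with $K\ge12\Delta k^{2d}$ can be transformed deterministically into a complete Label Cover instance of order $t$ with $k$ questions, such that:*

- *(Completeness) For a yes-instance, there are labels $\sigma_a\in\Sigma_a$ such that, for every $b$, all projections $\pi_{b,i}(\sigma_{b_i})$ coincide.*
- *(Soundness) For a no-instance, let $|W|\le2k$ and $|W_a|\le L$ for all $a$. Then $\mathbb E_b[\mathrm{col}(W,b)]\le\zeta$ for every $2\le\tau\le t$, where $b$ is a uniform tuple of $\tau$ distinct questions.*
- *(Size bound) $\ell=\lceil C_2KBd^2/k\rceil+g(k)$, and the running time is $g(k)\,\mathrm{poly}(K)\,2^{O(\ell)}$.*

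Manurangsi [2020] also places a constraint on every $t$-set of questions. His labels are partial assignments, so two labels of one question can collide on almost every tuple. For constant $L$, avoiding this is the smoothness property of Khot [2002]. Khot [2006] combined smoothness with mixing, using polynomials, outside the parameterized setting. We need both properties with $O(KB/k)$ bits per label when $L$ is constant, and we also use lists as long as $2k$.

From Theorem 9 we obtain elections in which the counts follow a prescribed distribution in the yes-case, while no committee does noticeably better than Poisson counts in the no-case.

**Theorem 10.** *Fix a utility function $u$, a shift $s\in\mathbb N^r$, a finitely supported distribution $\mu$ on $\mathbb N^r$ with rational probabilities and mean $x$, and $\epsilon>0$. There are two reductions from Gap-CSP to elections. Reduction I requires $u$ to be tame and has $d=O(1)$. Reduction II applies to every $u$ and has $d=O(\log k)$. Each works for all sufficiently large multiples $k$ of a constant $t$, provided that $K\ge12\Delta k^{2d}$.*

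- *(Completeness) For a yes-instance, some committee has average utility at least $\mathbb E[u(s+Z)]$. In Reduction I, $Z\sim\mu$. In Reduction II, $Z$ is a sum of $k/t$ independent vectors, each drawn from $\mu$ with probability $t/k$ and equal to zero otherwise.*
- *(Soundness) For a no-instance, every committee has average utility at most $\mathbb E[u(s+\mathrm{Poi}(x))]+\epsilon$.*
- *(Size bound) $N\le g(k)2^{O(KBd^2/k)}$, and the running time is polynomial in $K$ and this bound.*
- *(Parameter) The committee size is $k+|s|$.*

*Proof of the lower bounds in Theorems 1 and 2.* By (1) and continuity, we can choose $s$ and $\mu$ so that $\mathbb E[u(s+\mathrm{Poi}(x))]/\mathbb E_\mu[u(s+z)]$ is arbitrarily close to $\gamma(u)$. Reduction I then gives a gap arbitrarily close to $\gamma(u)$. In Reduction II, some summand is drawn from $\mu$ with probability at least $1-1/e$. By monotonicity, this gives the gap needed for Theorem 1(c).

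For Theorem 2, Step 3 shows that $\varphi$ is tame or $\gamma=w_1/\beta$. In the latter case, use Reduction II with $s=0$, and let $\mu$ put mass $p$ on $j$ and the rest on $0$. The completeness is at least $(1-e^{-p})\varphi(j)$, whereas $\mathbb E[\varphi(\mathrm{Poi}(pj))]=w_1pj+O(p^2)$. As $p\to0$, the gap tends to $w_1j/\varphi(j)$, which can be made arbitrarily close to $w_1/\beta$.

An algorithm whose ratio exceeds the gap decides Gap-CSP. It remains to compare running times.

Under Gap-ETH, use Reduction I with a large constant $k$. Time $f(k)N^{o(k)}$ becomes $O(2^{\delta_kK})$, where $\delta_k\to0$ as $k\to\infty$. This contradicts Theorem 7(i).

Under ETH, choose the largest admissible $k$ for the given $K$. Then $\log K=O(\log^2k)$. Time $f(k)N^{k/\log^{C_0}k}$ becomes $f'(K)2^{O(KB/\log^{C_0-2}k)}$ for a computable $f'$. For $C_0=2C_1+3$, this contradicts Theorem 7(ii). ∎

### 4.1 Auxiliary Lemmas

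Identify $[k]$ with a subset of a field $\mathbb F$ of size $2^{\lceil\log_2k\rceil}$. Let $d\ge3$ and $1\le D\le k$. All polynomials below are vector-valued and have degree less than $D$ in each variable. We write $\sigma(y,\cdot)$ for the result of substituting the tuple $y$ for the first variables of $\sigma$.

A nonzero polynomial becomes zero under fewer than $D$ substitutions for its first variable. Hence, for $\sigma\ne\sigma'$,
$$\mathbb P_{y\in[k]^j}[\sigma(y,\cdot)=\sigma'(y,\cdot)]\le jD/k.\tag4$$

Let $\mathcal P$ be the set of symmetric polynomials in $d-1$ variables, with values in a fixed finite-dimensional space over $\mathbb F$. For $a\ne a'$ and $\sigma,\sigma'\in\mathcal P$, call $(a,\sigma)$ and $(a',\sigma')$ *consistent* if $\sigma(a',\cdot)=\sigma'(a,\cdot)$. The next proof follows the transitivity argument of Raz and Safra [1997].

**Lemma 11.** *Let $0<\delta\le1$ and $D\le\delta^3k/64$. Suppose that some questions $a$ are each given one polynomial $\sigma_a\in\mathcal P$, and that more than $\delta k^2$ ordered pairs are consistent. Then at least $\delta k/4$ questions are pairwise consistent.*

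*Proof.* Join consistent questions by an edge. If $a''$ is a common neighbour of $a$ and $a'$, symmetry gives
$$\sigma_a(a',a'',\cdot)=\sigma_{a''}(a,a',\cdot)=\sigma_{a'}(a,a'',\cdot).$$
So two distinct non-adjacent questions have fewer than $D$ common neighbours. The number of ordered non-adjacent pairs inside a neighbourhood, summed over all neighbourhoods, is therefore at most $k^2D$.

At least $\delta k/2$ questions have degree at least $\delta k/2$. One of them has a neighbourhood $X$ containing at most $2kD/\delta\le|X|^2/8$ such pairs. At least half of the members of $X$ are thus non-adjacent to at most $|X|/4$ other members. Any two of these have at least $|X|/2-2\ge16D-2\ge D$ common neighbours, so they are adjacent. ∎

A union bound over (4) handles only short lists. Symmetry lets us handle lists of length exponential in $d$.

**Lemma 12.** *Let $S\subseteq\mathcal P$ with $1\le|S|\le L$, and let $j,h\ge1$ satisfy $jh\le d-1$. Then*
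$$\mathbb E_{y\in[k]^j}\big[|\{\sigma(y,\cdot):\sigma\in S\}|\big]\ge\Big(1-\frac{\ln L}h-\frac{dD}k\Big)|S|.$$

*Proof.* Draw $\sigma\in S$ and $Y_1,\dots,Y_h\in[k]^j$ uniformly and independently, and let $Y=(Y_1,\dots,Y_h)$. Put $U_i=\sigma(Y_1,\dots,Y_i,\cdot)$. Let $H_i=H(U_i\mid Y)$ be its conditional entropy, in nats. Since $H_0\le\ln L$ and $H_h\ge0$, there is $i<h$ with $H_i-H_{i+1}\le(\ln L)/h$.

Let $R=\sigma(Y_{i+1},\cdot)$. Draw $\sigma'$ uniformly from the members of $S$ with $\sigma'(Y_{i+1},\cdot)=R$, and put $U_i'=\sigma'(Y_1,\dots,Y_i,\cdot)$. The expectation in the lemma equals $|S|\cdot\mathbb P[\sigma=\sigma']$.

Given $Y$ and $R$, the variables $U_i$ and $U'_i$ are independent and identically distributed. Two such variables differ with probability at most their entropy, since $1-p\le\ln(1/p)$. Given $Y$, the variable $U_{i+1}$ is a function of $U_i$. By symmetry of $\sigma$, it is also a function of $R$. Therefore
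$$\mathbb P[U_i\ne U'_i]\le H(U_i\mid R,Y)\le H(U_i\mid U_{i+1},Y)=H_i-H_{i+1}\le\frac{\ln L}h.$$
Finally, $(\sigma,\sigma')$ is independent of $Y_1,\dots,Y_i$. By (4), the probability that $\sigma\ne\sigma'$ and $U_i=U'_i$ is at most $dD/k$. ∎

We also use a standard Poisson approximation.

**Lemma 13.** *Fix $x$, and let $0<\zeta\le1$ and $\tau\ge1/\zeta$. Let $Z$ be a sum of at most $(1+2\zeta)\tau$ independent vectors, each equal to $e_j$ with probability $x_j/\tau$ for $j\le r$, and to zero otherwise. Then $Z$ can be coupled with $P\sim\mathrm{Poi}(x)$ so that $Z\le P$ except with probability $O(\zeta)$.*

*Proof.* Each summand can be coupled to equal a $\mathrm{Poi}(x/\tau)$ vector except with probability $(|x|/\tau)^2$. The sum of these vectors is dominated by $P+\mathrm{Poi}(2\zeta x)$. The last term is nonzero with probability at most $2\zeta|x|$. ∎

### 4.2 The Label Cover Instance and Proof of Theorem 9

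We encode an assignment as a symmetric polynomial $F$ in $d$ variables, and ask question $a$ for $F(a,\cdot)$. Shares of this form are used for key distribution by Blundo *et al.* [1992]. Here they must also be short, and must allow each question to check some constraints.

We choose the parameters in the following order.

- Choose $L_0$ large, then $\delta$ small, and then $\eta\le\delta^3/64$, so that $2t\eta+t^2(8/L_0+L_0^2(\delta+\eta))\le\zeta/4$.
- Choose an integer $q$ with $2(1-\delta/4)^q<\epsilon_0$.
- Put $D=\lfloor\eta k/d\rfloor$ and $h=\lfloor(d-1)/(t-1)\rfloor$. For large enough $C_2$, we have $d\ge\max(\Delta q,t+1)$, $D\ge d^2$, $k\ge t^2$ and $2t(\ln L)/h\le\zeta/4$.

**Addresses.** Give every constraint $e$ an independent uniform tuple $R_e\in[k]^q$. The *address* $T_\alpha\in[k]^d$ of a variable $\alpha$ is the concatenation of the tuples of its constraints, padded with fresh uniform entries.

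For each $T\in[k]^d$, count the variables with address $T$. For each $R\in[k]^q$, count the constraints with tuple $R$. The addresses of two variables sharing no constraint are independent. Hence the squared deviations of all these counts from their means have expected sum at most $(\Delta+1)K+|E|\le3\Delta K$.

Up to an additive constant, this sum counts ordered pairs with equal addresses or equal tuples. The method of conditional expectations therefore finds, in polynomial time, a choice for which it is at most $3\Delta K$. Every deviation is then at most $\sqrt{3\Delta K}\le K/(2k^d)$. Since $|E|\ge K/2$, we obtain
$$|\{\alpha:T_\alpha=T\}|\le2K/k^d,\qquad|\{e:R_e=R\}|\le2|E|/k^q.\tag5$$

**Encoding.** Consider an assignment. For every multiset $T$ of $d$ questions, concatenate the values of the variables whose address is an ordering of $T$. By (5), this string has at most $n_0=2\,d!\,KB/k^d$ bits.

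At least $n_1=\binom{k-d}{D-d}$ sets $I\subseteq[k]$ of size $D$ contain all entries of $T$. Fix $n_1$ of them, and cut the string into one piece for each. After padding, every piece is a vector in $\mathbb F^{n_2}$, where $n_2=\lceil n_0/(n_1\log_2|\mathbb F|)\rceil$.

For every $D$-set $I$, the pieces define a symmetric function $I^d\to\mathbb F^{n_2}$, with value zero where no piece was assigned. Let $F_I$ be its interpolating polynomial of degree less than $D$ in each variable. It is unique, and hence symmetric. Put $F=(F_I)_I$. The value of each variable $\alpha$ occupies fixed bit positions of $F(T_\alpha)$.

**Labels and projections.** Let $\mathcal P$ be as in Section 4.1, with the same range as $F$. If $a$ occurs in $T_\alpha$, a pair $(a,\sigma)$ assigns a value to $\alpha$: delete one occurrence of $a$ from $T_\alpha$, evaluate $\sigma$ on the remaining tuple, and read the bit positions of $\alpha$.

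Let $\Sigma_a$ consist of those $\sigma\in\mathcal P$ whose values satisfy every constraint $e$ with $a\in R_e$. Define $\pi_{b,i}(\sigma)=\sigma(b_{-i},\cdot)$, where $b_{-i}$ is $b$ without its $i$-th entry.

**Size bound.** Each coordinate of a label has $\binom{D+d-2}{d-1}$ coefficients, and $\binom kD/n_1\le k^d/(D-d)^d$. The number of bits in a label is therefore at most
$$\frac{n_0}{n_1}\binom kD\binom{D+d-2}{d-1}+g(k)\le2KBd\,\frac{(D+d)^{d-1}}{(D-d)^d}+g(k).$$
Since $D\ge d^2$, the first term is $O(KBd/D)=O(KBd^2/(\eta k))$. Projections are no longer than labels, and all labels can be enumerated within the stated time.

**Completeness.** Encode a satisfying assignment and take $\sigma_a=F(a,\cdot)$. Then $\sigma_a\in\Sigma_a$, and every projection on $b$ equals $F(b,\cdot)$.

**Soundness.** We first show that a choice of at most one label per question has at most $\delta k^2$ consistent ordered pairs. Otherwise, Lemma 11 gives a pairwise consistent set $Q$ with $|Q|\ge\delta k/4$. By consistency, all members of $Q$ occurring in $T_\alpha$ assign the same value to $\alpha$. Extend these values arbitrarily to an assignment. It satisfies every constraint $e$ such that $R_e$ meets $Q$. By (5), it violates at most $2(1-\delta/4)^q|E|<\epsilon_0|E|$ constraints, which is impossible in a no-instance.

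Now fix $W$ and $\tau$. Draw $b$ uniformly from $[k]^\tau$, allowing repetitions and using the same formula for the projections. We have
$$\mathrm{col}(W,b)\le\sum_i\big(|W_{b_i}|-|\pi_{b,i}(W_{b_i})|\big)+\sum_{i<j}|\pi_{b,i}(W_{b_i})\cap\pi_{b,j}(W_{b_j})|.$$
The average list length is at most $2$. By Lemma 12, the first sum has expectation at most $2t((\ln L)/h+\eta)$.

Consider a term of the second sum, with $a=b_i$ and $a'=b_j$. It is at most $\min(|W_a|,|W_{a'}|)$. A random list is longer than $L_0$ with probability at most $2/L_0$. Since $a$ and $a'$ are independent, the outcomes in which either list is longer than $L_0$ contribute at most $8/L_0$.

Suppose that both lists have length at most $L_0$. There are three contributions.

- The event $a=a'$ contributes at most $L_0/k$.
- Consistent pairs of labels contribute at most $L_0^2\delta$. To see this, choose one random label from each nonempty list of length at most $L_0$, and apply the bound on consistent pairs.
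- Inconsistent pairs contribute at most $L_0^2(\tau-2)D/k$, by (4) applied to the other entries of $b$.

Each term thus has expectation at most $8/L_0+L_0^2(\delta+\eta)$. Our parameters give $\mathbb E[\mathrm{col}(W,b)]\le\zeta/2$. The entries of $b$ are distinct with probability at least $1/2$, and conditioning on this event proves Theorem 9. ∎

### 4.3 The Reductions and Proof of Theorem 10

Let $\zeta>0$ be a small constant, and let $k\ge(|s|+1)/\zeta$. In the error estimates below, $O(\cdot)$ hides dependence only on $u$, $s$ and $\mu$. Both reductions start from Theorem 9, with values of $t$ and $L$ specified below.

The candidates are the pairs $(a,\sigma)$ with $\sigma\in\Sigma_a$. For each $j\le r$, we add $s_j$ candidates whom every voter places in class $j$. We also add $k$ candidates who belong to no class. For soundness, monotonicity allows us to count the $|s|$ common candidates as elected. It then suffices to bound $\mathbb E_v[u(s+z_v(W))]$ for sets $W$ of at most $k+|s|\le(1+\zeta)k$ pairs.

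We describe a random ballot, using a variant of the partition gadget of Feige [1998]. The voter first draws one function $\chi$ from a pairwise independent family of maps $\{0,1\}^\ell\to\{0,1\}^{\lceil3\log_2k\rceil}$. Such a family exists with size $g(k)2^{O(\ell)}$.

**Definition 14.** Let $b$ be a tuple of $\tau$ distinct questions, and let $\nu$ be a distribution on $\{z\in\mathbb N^r:|z|\le\tau\}$. The *gadget* $(b,\nu)$ is the following random experiment. Independently for every hash value $\rho$, draw $z\sim\nu$ and uniformly random disjoint sets $S^\rho_1,\dots,S^\rho_r\subseteq[\tau]$ of sizes $z_1,\dots,z_r$. Place $(b_i,\sigma)$ in class $j$ if $i\in S^\rho_j$ for $\rho=\chi(\pi_{b,i}(\sigma))$.

Given $b$ and $\chi$, each candidate of a question in $b$ enters class $j$ with probability $\mathbb E_\nu[z_j]/\tau$. The labels from the completeness of Theorem 9 all have the same hash value, so their count vector has law exactly $\nu$.

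Say that a member of $W$ *clashes* on $b$ if it has the same hash value on $b$ as another member. Given $b$ and $\chi$, the members that do not clash receive their classes independently. At most $2\,\mathrm{col}(W,b)$ members share a projection with another member, and hashing adds at most $(2k)^2/k^3$ clashing members in expectation. Thus, whenever the soundness of Theorem 9 applies to $W$,
$$\mathbb E_{b,\chi}[\text{number of members that clash on }b]\le2\zeta+4/k=O(\zeta).\tag6$$

In both reductions, all random choices other than $\chi$ have rational probabilities with a common denominator $g(k)$. We can therefore realize the random ballot exactly with $g(k)2^{O(\ell)}$ unweighted voters. This gives the size bound.

**Reduction I.** Choose an integer $t_0\ge1/\zeta$ that bounds $|z|$ on the support of $\mu$. Let $M=\lceil\zeta^{-4}\rceil$, $t_j=2^jt_0$ and $t=L=t_M$. The voter draws $\tau$ uniformly from $\{t_1,\dots,t_M\}$, draws a uniform tuple $b$ of $\tau$ distinct questions, and runs the gadget $(b,\mu)$. Completeness follows from the gadget.

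For soundness, fix $W$ and let $Z=z_v(W)$ for a random voter $v$. Each candidate enters class $j$ with probability $x_j/k$, so
$$\mathbb E[Z]\le(1+\zeta)x.\tag7$$

Call $W_a$ *long* if $|W_a|>\zeta^3\tau$. Because $\tau$ ranges over many scales, $b$ rarely meets a long list. The probability of this event is at most
$$\frac1M\sum_{j=1}^M\frac{t_j}k\,\big|\{a:|W_a|>\zeta^3t_j\}\big|=\frac1{Mk}\sum_a\ \sum_{j:\,t_j<|W_a|/\zeta^3}t_j\le\frac{2|W|}{\zeta^3Mk}\le4\zeta.$$

Fix $\tau$, and delete the long lists to obtain $W'$. By (6), no member of $W'$ clashes with another, except with probability $O(\zeta)$.

The sum $\sum_i|W'_{b_i}|$ has mean at most $(1+\zeta)\tau$. Sampling without replacement does not increase variance, so its variance is at most $\tau\,\mathbb E_a[|W'_a|^2]\le2\zeta^3\tau^2$. By Chebyshev's inequality, it exceeds $(1+2\zeta)\tau$ with probability at most $2\zeta$.

These three exceptional events depend only on $\tau$, $b$ and $\chi$. Outside them, Lemma 13 applies to $Z$. Hence $Z$ can be coupled with $P\sim\mathrm{Poi}(x)$ so that $\mathbb P[Z\not\le P]=O(\zeta)$.

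Write $u=\psi+u_{\mathrm{lin}}$, with $\psi$ nondecreasing and sublinear, and $u_{\mathrm{lin}}$ linear and non-negative. For every $\theta>0$, there is $C_\theta$ with $\psi(z)\le\theta|z|+C_\theta$. The coupling and (7) give
$$\mathbb E[\psi(s+Z)]\le\mathbb E[\psi(s+P)]+\theta(|s|+2|x|)+C_\theta\cdot O(\zeta).$$
By (7), we also have $\mathbb E[u_{\mathrm{lin}}(s+Z)]\le\mathbb E[u_{\mathrm{lin}}(s+P)]+O(\zeta)$. Choosing first $\theta$ and then $\zeta$ small makes the total error at most $\epsilon$.

**Reduction II.** Choose an integer $t\ge2$ that bounds $|z|$ on the support of $\mu$, and let $L=2k$. Let $\nu$ draw from $\mu$ with probability $t/k$ and return zero otherwise. The voter orders the questions uniformly at random and cuts them into $k/t$ tuples of length $t$. She runs an independent gadget $(b,\nu)$ on each tuple, using the same $\chi$ throughout. Completeness again follows from the gadget.

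For soundness, fix $W$. Given the ordering and $\chi$, each candidate enters class $j$ with probability $x_j/k$. Write $Z=Z'+Z''$, where $Z''$ counts the members that clash on their own tuple. Since $L=2k$, inequality (6) applies to all of $W$. Therefore
$$\mathbb E[|Z''|]\le\frac kt\cdot O(\zeta)\cdot\frac{|x|}k=O(\zeta).$$

Given the ordering and $\chi$, Lemma 13 applies to $Z'$ with $\tau=k$, and $\mathbb E[|Z'|^2]=O(1)$. Under the resulting coupling, the event $\mathcal B$ that $Z''\ne0$ or $Z'\not\le P$ has probability $O(\zeta)$. Monotonicity and linear growth give
$$u(s+Z)\le u(s+P)+O\big((1+|Z'|)\mathbf 1[\mathcal B]+|Z''|\big).$$
By the Cauchy–Schwarz inequality, the error has expectation $O(\sqrt\zeta)$. This is at most $\epsilon$ for small $\zeta$, and Theorem 10 follows. ∎

## 5 Conclusion

Under ETH, formula (1) is the optimal FPT approximation ratio for every tame utility function, and in particular for every sublinear Thiele rule. For bounded unimodal weights, it is also the optimal polynomial-time ratio. Three questions remain.

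**Polynomial time for other Thiele rules.** Without unimodality, our algorithm removes large LP coordinates by branching. We do not know whether this is necessary, or whether some Thiele rule has different thresholds in polynomial and FPT time.

**Utilities that are not tame.** For a sequence such as $(1,0,1,1,1,\dots)$, our bounds can differ by a factor of up to $e/(e-1)$. Closing the gap by our method would require the completeness of Reduction I together with the soundness of Reduction II. Utilities of superlinear growth are not covered.

**Weaker assumptions.** The earlier polynomial-time lower bounds for concave rules assume only $\mathsf P\ne\mathsf{NP}$, whereas ours assume ETH. It is natural to ask whether beating $\gamma(u)$ is NP-hard for every tame $u$.

## References

[Agrawal *et al.*, 2012] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of Correlations in Stochastic Optimization. *Oper. Res.*, 60(1), 2012.

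[Bafna *et al.*, 2025] M. Bafna, Karthik C. S., and D. Minzer. Near Optimal Constant Inapproximability under ETH for Fundamental Problems in Parameterized Complexity. In *STOC*, 2025.

[Barman *et al.*, 2021] S. Barman, O. Fawzi, and P. Fermé. Tight Approximation Guarantees for Concave Coverage Problems. In *STACS*, 2021.

[Becker *et al.*, 2026] P. Becker, N. Boehmer, F. Frank, L. Glessen, and Y. Oh. Fractional Pareto-Optimality in Multiwinner Voting. arXiv:2606.11160, 2026.

[Blundo *et al.*, 1992] C. Blundo, A. De Santis, A. Herzberg, S. Kutten, U. Vaccaro, and M. Yung. Perfectly-Secure Key Distribution for Dynamic Conferences. In *CRYPTO*, 1992.

[Chalermsook *et al.*, 2017] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-ETH to FPT-Inapproximability: Clique, Dominating Set, and More. In *FOCS*, 2017.

[Cohen-Addad *et al.*, 2019] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, and J. Li. Tight FPT Approximations for k-Median and k-Means. In *ICALP*, 2019.

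[Dudycz *et al.*, 2020] S. Dudycz, P. Manurangsi, J. Marcinkowski, and K. Sornat. Tight Approximation for Proportional Approval Voting. In *IJCAI*, 2020.

[Feige, 1998] U. Feige. A Threshold of ln n for Approximating Set Cover. *J. ACM*, 45(4), 1998.

[Guruswami *et al.*, 2024] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Almost Optimal Time Lower Bound for Approximating Parameterized Clique, CSP, and More, under ETH. arXiv:2404.08870, 2024.

[Hoeffding, 1956] W. Hoeffding. On the Distribution of the Number of Successes in Independent Trials. *Ann. Math. Statist.*, 27(3), 1956.

[Husić *et al.*, 2023] E. Husić, Z. K. Koh, G. Loho, and L. A. Végh. On the Correlation Gap of Matroids. In *IPCO*, 2023.

[Khot, 2002] S. Khot. Hardness Results for Coloring 3-Colorable 3-Uniform Hypergraphs. In *FOCS*, 2002.

[Khot, 2006] S. Khot. Ruling Out PTAS for Graph Min-Bisection, Dense k-Subgraph, and Bipartite Clique. *SIAM J. Comput.*, 36(4), 2006.

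[Manurangsi, 2020] P. Manurangsi. Tight Running Time Lower Bounds for Strong Inapproximability of Maximum k-Coverage, Unique Set Cover and Related Problems (via t-Wise Agreement Testing Theorem). In *SODA*, 2020.

[Papadimitriou and Yannakakis, 1991] C. H. Papadimitriou and M. Yannakakis. Optimization, Approximation, and Complexity Classes. *J. Comput. Syst. Sci.*, 43(3), 1991.

[Raz and Safra, 1997] R. Raz and S. Safra. A Sub-Constant Error-Probability Low-Degree Test, and a Sub-Constant Error-Probability PCP Characterization of NP. In *STOC*, 1997.

[Skowron *et al.*, 2016] P. Skowron, P. Faliszewski, and J. Lang. Finding a Collective Set of Items: From Proportional Multirepresentation to Group Recommendation. *Artif. Intell.*, 241, 2016.
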